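\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gtot}{G^{\rm tot}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Budget Threshold for the Stackelberg Game of Multi-Period Demand Response Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the demand response game of Alshehri, Liu, Chen, and Ba\c{s}ar, companies with limited capacity set prices over $T$ periods for users who have budgets and minimum energy needs. The known equilibrium theorem assumes budgets so large that neither the needs nor the non-negativity constraints ever affect demand. We study the game, with at least two companies, without this assumption. Let $p^*$ be the prices that clear the market when needs are ignored. If every user can pay for her need at the largest entry of $p^*$, then $p^*$ is a Stackelberg equilibrium, and any other equilibrium has a pivotal company. There is no other equilibrium if, in addition, each user's need is below her budget share of every company's total capacity. The first threshold is best possible for every time-invariant capacity profile, and the second is best possible up to a factor $1+1/T$. We also prove existence when needs bind at equilibrium. With bounded, comparable capacities and sufficiently many companies, it is enough that users can pay for their needs at a fixed margin above the average price.
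\end{abstract}

\section{Introduction}

Demand response management uses prices to steer consumption toward the periods and suppliers that have energy to spare. Two things limit how a consumer can respond: she has only so much money, and she must obtain a certain amount of energy. Utility companies (UCs) can anticipate both limits when they set prices. It is therefore natural to ask how large budgets must be for competition among UCs to have a predictable outcome.

Maharjan et al.\ \cite{maharjan} modeled this competition as a single-period Stackelberg game. Alshehri, Liu, Chen, and Ba\c{s}ar \cite{source} extended the model to several periods and added minimum energy needs. Their main result \cite[Theorem 3]{source} asserts that there is a unique equilibrium, given by a closed formula. The journal version \cite{journal} retains this result and adds a power allocation game, at whose equilibrium capacities are constant in time. These analyses use an interior formula for demand, and assume budgets large enough for it to be feasible. The formula is applied at deviations as well as at the equilibrium, so the assumption is needed throughout the allowed range of prices.

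The users of this game form a Fisher market, for which much is known when sellers take prices as given. Without needs, demand has the gross substitutes property and clearing prices are unique \cite{abh}; logarithmic utilities are treated in \cite{chen}. A single-price electricity market with budgets is solved in \cite{perkins}. Additional linear constraints on buyers can create Giffen goods and destroy the existence or uniqueness of clearing prices \cite{jalota}. With strategic sellers, Li and Tang \cite{litang} show that the competitive prices of a linear Fisher market form a maximin equilibrium, generally not the only one. In related games pure Nash equilibria can fail to exist \cite{rare}. None of these works covers price-setting sellers whose customers have minimum needs.

The needs are the main difficulty. When a cheap UC raises its price, a user at her minimum may have to buy \emph{more} from it, because she can no longer afford its rivals. Gross substitutability then fails. In fact, the theorem of \cite{source} is false if its budget assumption is checked only at the equilibrium prices.

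This paper analyzes the game with the users' exact demands. Let $p^*$ be the prices that clear the market when needs are ignored. For at least two UCs, we prove the following.
\begin{itemize}
\item If each user can pay for her need at the \emph{peak} price of $p^*$, then $p^*$ is an equilibrium, and every other equilibrium has a pivotal UC. An explicit condition on total capacities excludes the other equilibria. No price bounds are needed, and users may buy nothing from some UCs or in some periods (Theorem~\ref{main}).
\item If needs do not affect demand on the allowed price range, as in \cite{source,journal}, and this range contains $p^*$, then existence and uniqueness hold for all positive budgets (Theorem~\ref{main}).
\item The peak-price condition cannot be relaxed by any constant factor, for any time-invariant capacities. The condition on total capacities is tight up to a factor $1+1/T$, where $T$ is the number of periods (Theorem~\ref{sharp}).
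\item With bounded, comparable capacities and enough UCs, an exact equilibrium exists once users can pay for their needs at a fixed margin above the \emph{average} price. Needs may bind at this equilibrium, and we do not claim that it is unique (Theorem~\ref{large}).
\end{itemize}

Section~\ref{formulation} describes the model, and Section~\ref{game} contains the theorems and their proofs. Section~\ref{numerical} works out three examples. Open questions are listed in Section~\ref{conclusion}.

\section{Problem Formulation}\label{formulation}

We use the model of \cite{source}, with $K\ge2$ UCs, $N\ge1$ users, and $T\ge1$ periods. A pair $j=(k,t)$ of a UC and a period is called a \emph{slot}. There are $M=KT$ slots, and $\J_k$ denotes the $T$ slots of UC $k$. Slot $j$ has a price $p_j>0$ and a capacity $G_j>0$. We write $G_{\min}$ and $G_{\max}$ for the extreme capacities, $\Gtot_k=\sum_{j\in\J_k}G_j$, and $y^+=\max\{y,0\}$.

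\subsection{User-Side}

User $n$ has a budget $B_n>0$, an energy need $E_n\ge0$, and parameters $\gamma_n,\zeta_n>0$. She solves
\begin{equation}\label{user}
\begin{aligned}
\underset{d_n\ge0}{\text{maximize}}\quad&\gamma_n\sum_j\ln(\zeta_n+d_{nj})\\
\text{subject to}\quad&\sum_jp_jd_{nj}\le B_n,\quad\sum_jd_{nj}\ge E_n.
\end{aligned}
\end{equation}
Define
\[
B=\sum_nB_n,\quad\bar p=\frac{B}{\sum_jG_j},\quad\pi_n=\frac{B_n}{E_n},\quad\pi=\min_n\pi_n,
\]
with $\pi_n=\infty$ if $E_n=0$. Thus $\pi_n$ is the highest average price at which user $n$ can meet her need.

All the problems (\ref{user}) are feasible exactly when $\min_jp_j\le\pi$, and we then call $p$ \emph{admissible}. The solutions $d_{nj}(p)$ are unique by strict concavity. On the set $\{\min_jp_j<\pi\}$ the constraints can be met strictly, so the solutions are continuous there by the maximum theorem. We write
\[
x_{nj}=p_jd_{nj},\qquad D_j=\sum_nd_{nj},\qquad X_S=\sum_{j\in S}p_jD_j.
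\]

The budget assumption of \cite{source}, at a given $p$, is that
\begin{equation}\label{interior}
d_{nj}=\frac{B_n+\zeta_n\sum_ip_i}{Mp_j}-\zeta_n
\end{equation}
is feasible in (\ref{user}) for every $n$. We call this the \emph{interior condition}.

\subsection{Company-Side}

UC $k$ earns $R_k(p)=X_{\J_k}(p)$ and must respect
\begin{equation}\label{cap}
D_j(p)\le G_j,\qquad j\in\J_k.
\end{equation}
A \emph{deviation} of UC $k$ from $p$ is an admissible vector that agrees with $p$ outside $\J_k$ and satisfies (\ref{cap}) for this $k$. An admissible $p$ is an \emph{equilibrium} if it satisfies (\ref{cap}) for all $k$ and no deviation increases the deviator's revenue. Such a $p$, together with the response map $d(\cdot)$, is an open-loop Stackelberg equilibrium. All strategies are pure. A single UC is excluded because it would earn $B$ at all admissible prices.

An admissible $p$ is \emph{clearing} if $D_j(p)=G_j$ for all $j$. UC $k$ is \emph{pivotal} at $p$ if $p_j\ge\pi$ for all $j\notin\J_k$. This means that, without UC $k$, some user could not afford more than her bare need.

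\section{The Stackelberg Game}\label{game}

We first describe demand and clearing prices. We then prove the main theorem, show that its thresholds are tight, and turn to needs that bind at equilibrium.

\subsection{Followers-Side Analysis}

A superscript $0$ refers to the \emph{relaxed} problem, in which $E_n$ is replaced by $0$. Its optimality conditions give the water-filling rule
\begin{equation}\label{water}
x^0_{nj}(p)=\zeta_n(\omega_n(p)-p_j)^+,\qquad\sum_jx^0_{nj}(p)=B_n.
\end{equation}
The level $\omega_n(p)$ is nondecreasing in every price. It increases strictly if some prices rise, none falls, and the user was buying in one of the slots whose price rose.

Part 2 of the next theorem takes the place of gross substitutability. It says that a need never draws demand away from a slot priced at or below $\pi_n$.

\begin{theorem}\label{followers}
Fix a user $n$ and an admissible $p$.
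\begin{enumerate}
\item She spends her whole budget. There are $\lambda>0$ and $\mu\ge0$ such that, for all $j$, $\lambda p_j-\mu>0$ and
\begin{equation}\label{kkt}
d_{nj}(p)=\Big(\frac1{\lambda p_j-\mu}-\zeta_n\Big)^+.
\end{equation}
If $\mu=0$ then $d_n=d_n^0$, and if $\mu>0$ then $\sum_jd_{nj}=E_n$. Moreover, $p_i\le p_j$ implies $x_{ni}\ge x_{nj}$ and $d_{ni}\ge d_{nj}$.
\item If $p_j\le\pi_n$, then $d_{nj}(p)\ge d^0_{nj}(p)$.
\item For any positive vectors $q,q'$ and $H=\{j:q'_j>q_j\}$,
\[
\sum_{j\in H}x^0_{nj}(q')\le\sum_{j\in H}x^0_{nj}(q).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) After division by $\gamma_n$, the Karush--Kuhn--Tucker conditions read $1/(\zeta_n+d_{nj})\le\lambda p_j-\mu$, with equality when $d_{nj}>0$. They are necessary and sufficient, since the constraints are linear. They force $\lambda>0$ and give (\ref{kkt}). Complementary slackness gives the claims about the budget and the need. Finally,
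\[
x_{nj}=\Big(\frac1{\lambda-\mu/p_j}-\zeta_np_j\Big)^+
\]
is a nonincreasing function of $p_j$ for fixed $\lambda,\mu$.

2) We may assume $\mu>0$. Put $u(y)=\lambda y-\mu$, and note that $u(y)/y$ is increasing. Let $A=\{j:d_{nj}>0\}$, and let $\hat p$ be the arithmetic mean of the prices in $A$. Their demand-weighted mean is $\pi_n$, so $u(\pi_n)>0$. Cheaper slots carry larger weights, so $\hat p\ge\pi_n$.

Summing $d_{nj}u(p_j)+\zeta_nu(p_j)=1$ over $A$ gives
\[
|A|=E_nu(\pi_n)+\zeta_n|A|u(\hat p)\ge\frac{u(\pi_n)}{\pi_n}\big(B_n+\zeta_n|A|\hat p\big).
\]
By (\ref{water}), $B_n\ge\zeta_n|A|(\omega_n-\hat p)$. Hence $u(\pi_n)/\pi_n\le1/(\zeta_n\omega_n)$. For $p_j\le\pi_n$ it follows that $1/u(p_j)\ge\zeta_n\omega_n/p_j$. Now compare (\ref{kkt}) with (\ref{water}).

3) If $\omega_n(q')\le\omega_n(q)$, spending does not rise in any slot of $H$. Otherwise it does not fall in any slot outside $H$, and the total is $B_n$ at both vectors.
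\end{proof}

\subsection{Leaders-Side Analysis}

The facts in this subsection are of a standard kind \cite{abh,chen,jalota}, and we prove them for completeness. The use of spending variables in (\ref{qp}) follows Shmyrev's treatment of linear utilities \cite{shmyrev}.

\begin{theorem}\label{leaders}
For any positive budgets and capacities:
\begin{enumerate}
\item Exactly one positive vector $p^*$ satisfies $D^0_j(p^*)=G_j$ for all $j$. It is $p^*_j=\sum_nx_{nj}/G_j$, where $x$ minimizes
\begin{equation}\label{qp}
\sum_{n,j}\frac{x_{nj}^2}{2\zeta_n}+\sum_j\frac{(\sum_nx_{nj})^2}{2G_j}
\end{equation}
subject to $x\ge0$ and $\sum_jx_{nj}=B_n$ for all $n$.
\item If $\pi>\bar p$, a clearing vector exists.
\item If $p$ is clearing or $p=p^*$, then $\sum_jp_jG_j=B$ and
\[
\frac{B}{MG_{\max}}\le p_j\le\frac{B}{MG_{\min}}\quad\text{for all }j.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Put $p_j=\sum_nx_{nj}/G_j$, and let $\omega_n$ be the multiplier of the $n$th equality. The optimality conditions of (\ref{qp}) are exactly (\ref{water}). They give $\omega_n>0$, so $p_j=0$ would imply $x_{nj}>0$, which is absurd. Minimizers therefore correspond to positive solutions of $D^0(p)=G$. By compactness and strict convexity there is exactly one.

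2) For $0<\eta<\bar p$, let $P$ be the set of $q$ with $q\cdot G=B$ and all $q_j\ge\eta$. On $P$ we have $\min_jq_j\le\bar p<\pi$, so $D$ is continuous. By Brouwer's theorem, some $p\in P$ is the projection of $p+D(p)$ onto $P$. This $p$ maximizes $q\cdot D(p)$ over $q\in P$. Hence $D_j(p)/G_j$ takes its largest value $\rho$ at every $j$ with $p_j>\eta$.

Some price is at least $\bar p$, so $\rho\le B/(\bar pG_{\min})$. A slot priced at $\eta$ would be a cheapest slot, with demand at least $B/(M\eta)$ by Theorem~\ref{followers}(1). For small $\eta$ this contradicts the bound on $\rho$. Thus $D(p)=\rho G$, and $p\cdot D(p)=B$ gives $\rho=1$.

3) Budgets are exhausted. A cheapest slot earns at least $B/M$, and a most expensive slot earns at most $B/M$.
\end{proof}

We write $p^*_{\max}=\max_jp^*_j$.

\begin{remark}
Let $Z=\sum_n\zeta_n$. The prices of \cite{source} are
\begin{equation}\label{closed}
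p_j=\frac{B}{G_j+Z}\Big(M-\sum_i\frac{Z}{G_i+Z}\Big)^{-1}.
\end{equation}
They make the demands (\ref{interior}) add up to $G$, so they equal $p^*$ whenever those demands are nonnegative.
\end{remark}

\subsection{Existence and Uniqueness of the Stackelberg Equilibrium}

We now state the main result. Its hypothesis $\pi\ge p^*_{\max}$ means that $B_n\ge E_np^*_{\max}$ for every user.

\begin{theorem}\label{main}
Let $K\ge2$.
\begin{enumerate}
\item If $\pi\ge p^*_{\max}$, then $p^*$ is an equilibrium, with demands $d^0(p^*)$. At any other equilibrium, some UC $k$ is pivotal and has $\pi\Gtot_k\le B$.
\item If $\pi\ge p^*_{\max}$ and $\pi\Gtot_k>B$ for all $k$, then $p^*$ is the unique equilibrium. Both conditions hold if $E_n<(B_n/B)\,TG_{\min}$ for all $n$.
\item Let prices be restricted to a product of intervals $\mathcal L$ that contains $p^*$. If the relaxed demands meet all needs throughout $\mathcal L$, then $p^*$ is the unique equilibrium of the restricted game.
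\end{enumerate}
\end{theorem}

\begin{proof}
1) Put $r_j=p^*_jG_j$, so that $\sum_jr_j=B$.

\emph{Step 1: $p^*$ is an equilibrium.} No price in $p^*$ exceeds $\pi$. So the relaxed demands meet all needs, and $p^*$ is clearing. Let $q$ be a deviation of UC $k$, and let $H=\{j:q_j>p^*_j\}\subseteq\J_k$. Outside $H$ we have $q_j\le\pi$, so $D_j(q)\ge D^0_j(q)$ by Theorem~\ref{followers}(2). True and relaxed spending both total $B$. With Theorem~\ref{followers}(3), this gives
\[
X_H(q)\le X^0_H(q)\le X^0_H(p^*)=\sum_{j\in H}r_j.
\]
Each slot of $\J_k\setminus H$ earns at most $q_jG_j\le r_j$. Hence $R_k(q)\le R_k(p^*)$.

\emph{Step 2: every equilibrium $p$ satisfies $p\ge p^*$.} Suppose that $L=\{j:p_j<p^*_j\}$ is nonempty. The prices in $L$ are below $\pi$, so parts 2 and 3 of Theorem~\ref{followers} give
\[
X_L(p)\ge X^0_L(p)\ge X^0_L(p^*)>\sum_{j\in L}p_jG_j.
\]
This contradicts (\ref{cap}).

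\emph{Step 3: if $q\ge p^*$ is admissible and $q_j=p^*_j$, then $D_j(q)\ge G_j$, strictly unless $q=p^*$.} We have $\omega_n(q)\ge\omega_n(p^*)$ for all $n$, and so $D_j(q)\ge D^0_j(q)\ge G_j$. Every slot has a buyer at $p^*$, so a user with the largest $\omega_n(p^*)$ buys in every slot. If $q\ne p^*$, her level rises strictly, and so does her relaxed demand in slot $j$.

\emph{Step 4: selling out.} Let $p$ be an equilibrium. Suppose that UC $k$ is not pivotal at $p$, or that $\pi\Gtot_k>B$. We show that it has a deviation $q\ge p^*$ with $D_j(q)=G_j$ for all $j\in\J_k$.

Keep the rivals' prices fixed, and let $q_j$ range over $[p^*_j,c_j]$ for $j\in\J_k$. Suppose $D$ is continuous on this box. The map that replaces each $q_j$ by the point of $[p_j^*,c_j]$ nearest to $q_j+D_j(q)-G_j$ then has a fixed point $q$. There, $D_j(q)<G_j$ would force $q_j=p^*_j$, contrary to Step 3. So, for all $j\in\J_k$,
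\begin{equation}\label{fixed}
D_j(q)\ge G_j,\quad\text{with equality unless }q_j=c_j.
\end{equation}

If $k$ is not pivotal, take $c_j=B/G_j\ge p^*_j$. Some rival price is below $\pi$, so $D$ is continuous. Since $q_j=c_j$ implies $D_j(q)\le G_j$, equality holds throughout (\ref{fixed}).

If $\pi\Gtot_k>B$, let $i$ be a slot of largest capacity in $\J_k$. Take $c_i=B/\Gtot_k$ and keep the other $c_j$ as before. By Theorem~\ref{followers}(1), $i$ is a cheapest slot of $\J_k$ at $p^*$, so $p^*_i\le c_i$. Also $c_i<\pi$, so $D$ is continuous. Only slot $i$ can now have strict inequality in (\ref{fixed}). If it does, then $q_i=c_i$ and $D_i(q)>D_j(q)$ for the other $j\in\J_k$, whence $q_j\ge c_i$. This gives $R_k(q)>c_i\Gtot_k=B$, which is impossible.

\emph{Step 5: adding up.} Let $p\ne p^*$ be an equilibrium at which Step 4 applies to every UC. The deviations of Step 4 give $R_k(p)\ge\sum_{j\in\J_k}r_j$ for all $k$. As $K\ge2$, some UC faces rival prices that differ from $p^*$. By Step 3, its deviation has $q_j>p^*_j$ in all its slots, so its inequality is strict. Summing over $k$ gives $B>B$, a contradiction.

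2) The first claim follows from part 1. The second follows from Theorem~\ref{leaders}(3) and $\Gtot_k\ge TG_{\min}$.

3) The game on $\mathcal L$ is unchanged if all needs are set to zero, so we may take $\pi=\infty$. Steps 1--3 apply as written. In Step 4 take $c_j=p_j$, which keeps $q$ in $\mathcal L$. Since $q\le p$, the equality $q_j=p_j$ implies $D_j(q)\le D_j(p)\le G_j$ by (\ref{water}). So every UC can sell out, and Step 5 applies.
\end{proof}

\begin{remark}
Part 3 contains the theorem of \cite{source,journal}, in which the interior condition holds throughout $\mathcal L$, and drops the requirement that (\ref{interior}) be nonnegative. The accounting in Step 1, which bounds the deviator's revenue by the money spent elsewhere, also appears in \cite[Theorem 3]{litang} for linear utilities without needs.
\end{remark}

\begin{remark}
The exception for pivotal UCs disappears if needs are enforced by a penalty of any finite size. Suppose user $n$ may fall short of $E_n$ at a utility cost $\nu_n(E_n-\sum_jd_{nj})^+$, where $0\le\nu_n<\infty$. Demand is then defined and continuous at all positive prices. An optimal bundle of total energy $e$ solves (\ref{user}) with need $\min\{e,E_n\}$, so the comparisons in Theorem~\ref{followers} remain valid. The first case of Step 4 now covers every UC. Hence $\pi\ge p^*_{\max}$ alone gives existence and uniqueness.
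\end{remark}

\subsection{Sharpness of the Thresholds}

\begin{theorem}\label{sharp}
Let $K\ge2$, $T\ge1$, and $0<\eta<1$.
\begin{enumerate}
\item Fix any capacities that do not depend on the period, and let $m$ be the number of UCs whose capacity exceeds $G_{\min}$. There is a population of at most two users, with $\pi\ge(1-\eta)p^*_{\max}$, for which:
\begin{itemize}
\item if $m=0$, there is no equilibrium;
\item if $m=1$, $p^*$ is not an equilibrium;
\item if $m\ge2$, there is an equilibrium other than $p^*$ with no pivotal UC.
\end{itemize}
For $m\ge1$, the interior condition holds at $p^*$.
\item There is a market with more than one equilibrium in which $\pi\ge p^*_{\max}$ and $\pi\Gtot_k\ge(1-\eta)\frac{T}{T+1}B$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) If $m=0$, take one user with $E_1=MG_{\min}/(1-\eta)$. Then $\pi=(1-\eta)p^*_{\max}$, and her need exceeds the total capacity.

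Let $m\ge1$. Call a UC \emph{small} if its capacity is $G_{\min}$ and \emph{large} otherwise. Fix $b>1$ with $(1-\eta)b<1$ and $bMG_{\min}<\sum_jG_j$. For small $\eps>0$, take
\[
(B_1,E_1,\zeta_1)=(\eps,\eps,\eps^3),\quad(B_2,E_2,\zeta_2)=(1,0,\eps^2),
\]
so that $\pi=1$. Multiplying all $G_j,B_n,E_n,\zeta_n$ by one factor changes neither $\pi$, $p^*$, nor the equilibria. We may therefore rescale the capacities, and we do so in such a way that $G_{\min}\to1/(Mb)$ as $\eps\to0$.

The two relaxed demands are proportional to the budgets. At $p^*$, the relaxed demand of user 1 is thus $\eps G_j/(1+\eps)$, which totals more than $E_1$ for small $\eps$. So the interior condition holds at $p^*$. By (\ref{closed}), $p^*_{\max}\to b$, and hence $\pi\ge(1-\eta)p^*_{\max}$ for small $\eps$.

Let $f^\eps_k$ be the fraction of user 1's budget paid to UC $k$, and put $\Pi^\eps_k=(R_k-1/K)/\eps$. If no price exceeds $4/\eps$, user 2 follows (\ref{interior}), and
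\begin{equation}\label{pi}
\Pi^\eps_k=f^\eps_k+\frac\eps K\Big(\sum_{j\notin\J_k}p_j-(K-1)\sum_{j\in\J_k}p_j\Big).
\end{equation}
In what follows the rivals' prices stay bounded, and we use two observations.
\begin{itemize}
\item[(a)] A deviation with a price above $4/\eps$ has $\Pi^\eps_k<0$. Indeed, user 2's payment to $k$ is nonincreasing in the prices of $k$, by (\ref{water}). Truncating them at $4/\eps$ gives $\Pi^\eps_k\le1-4(K-1)/K+O(\eps)$.
\item[(b)] If user 1's relaxed demand meets her need, both users split their budgets alike, and $\Pi^\eps_k\le1/K+O(\eps)$. This is so at $p^*$, and whenever some price is at most $1/M$.
\end{itemize}

If $m=1$, let the large UC move from $p^*$ to price $1$ in every period. Its rivals charge more than $1$, so user 1 pays it her whole budget and $\Pi^\eps_k\to1$. Its demand per slot tends to $1/M$, which is below its limiting capacity by the choice of $b$. By (b), this deviation is profitable.

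Now let $m\ge2$. We solve a limit game and then perturb it.

\emph{The limit game.} In terms of budget fractions $z_j\ge0$, user 1 maximizes $\prod_j(z_j+\eps^2p_j)$ subject to $\sum_jz_j=1$ and $\sum_jz_jv_j\ge0$, where $v_j=1/p_j-1$. Some rival will always have $v_j>0$. For $\eps=0$ the solution is $z_j=1/(M(1-\tau v_j))$. Here $\tau=0$ if $\sum_jv_j\ge0$, and otherwise $\tau>0$ solves
\[
\sum_j\frac{v_j}{1-\tau v_j}=0
\]
with all denominators positive. The left side has positive derivatives in $\tau$ and in each $v_j$. So $\tau$, where positive, has a positive derivative in each price. For fixed rival prices,
\[
f^0_k=\Phi_k(\tau):=1-\frac1M\sum_{j\notin\J_k}\frac1{1-\tau v_j},\qquad\Phi_k''<0.
\]
These formulas extend continuously to $p_j=\infty$, where $v_j=-1$.

Let $(a,b)$ denote the profile in which large UCs charge $a<1$ and small UCs charge $b$. Put $\alpha=1/a-1$ and $\beta=1-1/b$. If $m\alpha<(K-m)\beta$, then $\tau>0$ and
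\[
1-\tau\alpha=\frac{m(\alpha+\beta)}{K\beta},\quad1+\tau\beta=\frac{(K-m)(\alpha+\beta)}{K\alpha}.
\]
For a large UC this gives
\begin{equation}\label{foc}
\Phi_k'(\tau)=\frac{K\alpha\beta}{(\alpha+\beta)^2}\Big(\frac\alpha{K-m}-\frac{(m-1)\beta}{m^2}\Big).
\end{equation}
This changes sign at $\alpha_0=\beta(K-m)(m-1)/m^2$. Let $a_0=1/(1+\alpha_0)$. Since $a_0\to1$ as $b\to1$, we may assume $b$ was chosen so that $bG_{\min}<a_0G_j$ in all slots of large UCs.

At $(a_0,b)$, a large UC has $f^0_k=1/(K(1-\tau\alpha_0))>1/K$. Among its time-constant prices in $[1/M,\infty]$, the unique maximizer of $f^0_k$ is $a_0$, and the second derivative there is negative. A small UC has one more large rival and one fewer small rival, so its $\Phi'_k(\tau)$ is negative. Its $f^0_k$ therefore has equal negative partial derivatives at $(b,\dots,b)$, and this point is the unique maximizer on $[b,\infty]^T$.

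\emph{The perturbation.} Near $(a_0,b)$ and $\eps=0$, all $z_j$ and $\tau$ are positive and the two constraints are independent. By the implicit function theorem $f_k^\eps$ is smooth in $(p,\eps)$ there, so $\Pi^\eps_k\to f^0_k$ in $C^2$ near $(a_0,b)$. The maximum theorem, applied with the parameters $v_j$ and $\eps^2p_j$, also gives
\begin{equation}\label{unif}
\Pi^\eps_k\le f^0_k+o(1),
\end{equation}
uniformly for own prices in $[1/M,4/\eps]$ and rival prices near $(a_0,b)$.

By the sign change in (\ref{foc}), there is $a_\eps\to a_0$ such that, at $(a_\eps,b)$, the payoff of a large UC is stationary in its time-constant price. Fix the scale of the capacities so that small UCs exactly sell out at this profile. Then $G_{\min}\to1/(Mb)$, as required. Demand in the other slots tends to $1/(Ma_0)$, so large UCs have spare capacity. Hence $(a_\eps,b)\ne p^*$. No UC is pivotal, because two UCs charge less than $\pi$. It remains to exclude profitable deviations, and by (a) we need only consider prices up to $4/\eps$.

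\emph{Large UCs.} A time-constant price near $a_0$ is unprofitable by concavity. Any other time-constant price is unprofitable by (\ref{unif}) or (b). Neither argument uses the capacity constraint.

Consider a general deviation $q$. By (b) we may assume $\mu>0$ for user 1. Write her demand as $d_j=(w/(q_j-s)-\zeta_1)^+$, with $w=1/\lambda$ and $s=\mu/\lambda$. For $0<w'\le w$, define a bundle $d'$ as follows. In rival slots, use the same formula with $w'$ in place of $w$. In each slot of $\J_k$, use the common amount $e(w')\ge0$ that brings the total to $E_1$, and set the price to
\[
y(w')=s+\frac{w'}{\zeta_1+e(w')}.
\]
This bundle costs $sE_1+w'\sum_jd'_j/(\zeta_1+d'_j)$. By concavity of $d/(\zeta_1+d)$, the cost is at least $B_1$ at $w'=w$. It tends to $sE_1<B_1$ as $w'\to0$. For some $w'$ it equals $B_1$, and $d'$ then satisfies the optimality conditions at the new prices.

User 1 pays the rivals no more under $d'$ than under $d$. Also, by convexity of $1/(\zeta_1+d)$,
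\[
y(w')\le y(w)\le\frac1T\sum_{j\in\J_k}\Big(s+\frac w{\zeta_1+d_j}\Big)\le\frac1T\sum_{j\in\J_k}q_j.
\]
By (\ref{pi}), the time-constant price $y(w')$ earns at least as much as $q$. So $q$ is unprofitable.

\emph{Small UCs.} Suppose profitable deviations $q$ exist along a sequence $\eps\to0$, and put $h_j=q_j-b$ for $j\in\J_k$. User 2 demands at least $1/(Mq_j)-\eps^2$, so (\ref{cap}) gives $h_j\ge-o(1)$. Then (\ref{unif}) forces $h\to0$. Near $h=0$, $D_j$ converges in $C^1$ to $1/(Mq_j)$, and it equals $G_{\min}$ at $h=0$. So (\ref{cap}) gives $h_j\ge-o(\|h\|_1)$ for each $j$, and $\sum_jh_j=(1-o(1))\|h\|_1$. The change in $\Pi^\eps_k$ is $-c\sum_jh_j+o(\|h\|_1)$ for a constant $c>0$. This is negative, a contradiction.

2) Give one slot of UC 1 capacity $T+2$, and all other slots capacity $1$. Take one user with $\zeta_1=1$ and $E_1=B$, so that $\pi=1$. By (\ref{closed}), $p^*_{\max}/B$ is a constant smaller than $1/M\le1/(T+1)$. So both stated inequalities hold when $B$ is slightly above $T+1$, and $p^*$ is an equilibrium by Theorem~\ref{main}.

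Now price the large slot at $1$ and all others at $B+2$. UC 1 sells $B\le T+2$ units and earns the entire budget. A rival earns nothing unless its cheapest slot $j$ has $q_j\le1$. In that case $\omega_1\le B+1$, so relaxed spending is confined to at most $T+1$ slots, and is largest in slot $j$. Theorem~\ref{followers}(2) gives $D_j\ge B/(T+1)>1$, violating (\ref{cap}). This is a second equilibrium.
\end{proof}

\subsection{Equilibria with Binding Energy Needs}

Below the peak-price threshold, needs may change the clearing prices themselves. If $\pi_n<\bar p$ for every user, total need exceeds total capacity and there is no equilibrium. We show that enough competition gives existence arbitrarily close to this limit.

It is a classical idea that a small trader gains little by manipulating prices \cite{roberts}, and that many sellers of differentiated goods can sustain a pure price equilibrium \cite{benassy}. Here we need an estimate that makes the gain nonpositive, uniformly in the users and the horizon.

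\begin{theorem}\label{large}
For all $0<\delta\le1$, $\kappa\ge1$, and $\sigma>0$ there is $K_0=K_0(\delta,\kappa,\sigma)$ with the following property. Suppose that $K\ge K_0$ and
\[
\pi\ge(1+4\delta)\bar p,\quad G_{\max}\le\kappa G_{\min},\quad G_{\max}\le\sigma\min_n\zeta_n.
\]
Then every clearing vector is an equilibrium. In particular, an equilibrium exists.
\end{theorem}

\begin{proof}
By Theorem~\ref{leaders} there is a clearing vector; let $p$ be any one. Choose the unit of money so that $\bar p=1$. Then $1/\kappa\le p_j\le\kappa$ for all $j$. Below, $c$ and $C$ denote positive constants that depend only on $\delta,\kappa,\sigma$, and $K$ is taken large in terms of them.

Let $q$ be a deviation of UC $k$. Put $H=\{j:q_j>p_j\}$, $L=\J_k\setminus H$, and $\Delta_L=\sum_{j\in L}(p_j-q_j)$. We claim that, for every user,
\begin{equation}\label{claim}
\sum_{j\in H}\big(x_{nj}(q)-x_{nj}(p)\big)\le\frac{CB_n}{KM}\Delta_L.
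\end{equation}
Since $B\le\kappa MG_{\min}$, the UC then gains at most $CG_{\min}\Delta_L/K$ on $H$. By (\ref{cap}) it loses at least $G_{\min}\Delta_L$ on $L$. So the claim proves the theorem.

Fix a user. Divide her budget, need, and demands by $\zeta_n$, so that $\zeta_n=1$. Write $d,x,\lambda,\mu$ for her quantities at $p$, and use primes at $q$. We have $d_j\le\sigma$ for all $j$, $d'_j\le\sigma$ on $\J_k$, and $B_n\le\kappa\sigma M$. If $\mu=\mu'=0$, then (\ref{claim}) follows from Theorem~\ref{followers}(3). Otherwise one of the two bundles, denoted by $\hat d$, has total energy $E_n$. Let $\hat u(y)=\hat\lambda y-\hat\mu$ be formed from its multipliers.

\emph{Step 1: she buys from many rivals at separated prices.} The slots with $p_j\le1+\delta$ hold at least a fraction $\delta/2$ of the capacity, because $\bar p=1$. So there are at least $\delta M/(2\kappa)$ of them. Those outside $\J_k$ form a set $S_1$ with $|S_1|\ge cM$.

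In either bundle, a slot priced at $1+\delta$ or more receives no more money than any slot of $S_1$, hence at most $B_n/|S_1|\le C$. A cheaper slot of $\J_k$ receives at most $2\sigma$. Therefore
\begin{equation}\label{V}
V:=\sum_{j\in\J_k}\big(|x'_j-x_j|+|d'_j-d_j|\big)\le CT.
\end{equation}

The average price of $\hat d$ is $\pi_n$, so it uses a slot with price $y\ge1+4\delta$, where $\hat u(y)<1$. For $j\in S_1$ we get $\hat u(p_j)\le p_j/y$, and so $\hat d_j\ge\delta$. In particular, $B_n\ge E_n\ge cM$.

The bundle $\hat d$ spends at least $B_n-(1+2\delta)E_n\ge2\delta E_n\ge cM$ in slots priced above $1+2\delta$. Each such slot receives at most $C$, and at most $M/K$ of them lie in $\J_k$. Rival prices are at most $\kappa$. So there is a set $S_2$ of at least $cM$ rival slots with $p_j>1+2\delta$ and $\hat d_j\ge c$. Since $\hat u(p_j)>0$ on $S_1$ and $\hat u(p_j)<1$ on $S_2$, we also have $\hat\lambda\le1/\delta$.

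\emph{Step 2: her multipliers move little.} Let $\phi(u)=(1/u-1)^+$, and put
\[
\ell(y)=(\lambda'-\lambda)y-(\mu'-\mu),\quad\theta=|\lambda'-\lambda|+|\mu'-\mu|.
\]
Both bundles cost $B_n$, and complementary slackness gives $(\mu'-\mu)\sum_j(d'_j-d_j)\le0$. Hence
\begin{align}
\sum_{j\notin\J_k}\ell(p_j)(d_j-d'_j)
&\le(\lambda'-\lambda)\sum_{j\in\J_k}(x'_j-x_j)\notag\\
&\quad-(\mu'-\mu)\sum_{j\in\J_k}(d'_j-d_j)\notag\\
&\le\theta V.\label{mono}
\end{align}
Every term on the left is nonnegative, because $\phi$ is nonincreasing. Moreover,
\[
|\phi(u)-\phi(u')|\ge\min\big\{|u-u'|,\max\{\phi(u),\phi(u')\}\big\},
\]
so $|d_j-d'_j|\ge\min\{|\ell(p_j)|,c\}$ on $S_1\cup S_2$.

The function $\ell$ is affine, and prices in $S_1$ and $S_2$ are bounded and at least $\delta$ apart. Thus $\theta\le C\max\{|\ell(p_i)|,|\ell(p_j)|\}$ for all $i\in S_1$ and $j\in S_2$. It follows that $|\ell(p_j)|\ge c\theta$ throughout one of the two sets. The left side of (\ref{mono}) is therefore at least $cM\theta\min\{\theta,1\}$. With (\ref{V}), for large $K$,
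\begin{equation}\label{theta}
\theta\le CV/M\le C/K.
\end{equation}
In particular, $\lambda'\le\hat\lambda+\theta\le C$.

\emph{Step 3: the direct price effect dominates.} For $j\in\J_k$, let $\tilde d_j=\phi(\lambda'p_j-\mu')$ and $\tilde x_j=p_j\tilde d_j$. The numbers $\lambda p_j-\mu$ and $\lambda'q_j-\mu'$ are at least $1/(1+\sigma)$. By (\ref{theta}), $\lambda'p_j-\mu'\ge1/(2+2\sigma)$. On $[1/(2+2\sigma),\infty)$ the function $\phi$ is bounded and Lipschitz. So
\begin{align*}
|\tilde d_j-d_j|+|\tilde x_j-x_j|&\le C\theta,&&j\in\J_k,\\
|d'_j-\tilde d_j|+|x'_j-\tilde x_j|&\le C(p_j-q_j),&&j\in L.
\end{align*}

For $j\in H$ and $y\in[p_j,q_j]$, put $u=\lambda'y-\mu'$ and $g(y)=\phi(u)$. Where $g>0$ we have $u<1$ and $u\le\lambda'y$, so
\[
-\frac{d(yg)}{dy}=\frac{\lambda'y}{u^2}-\frac{1-u}u\ge\frac{\lambda'y}u=-uy\frac{dg}{dy}.
\]
Here $uy\ge c$. Integrating gives $0\le\tilde d_j-d'_j\le C(\tilde x_j-x'_j)$.

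Let $\Delta_H=\sum_{j\in H}(\tilde x_j-x'_j)\ge0$. These bounds give $V\le C(\Delta_H+\Delta_L+T\theta)$. By (\ref{theta}), $T\theta\le CV/K$, so $T\theta\le C(\Delta_H+\Delta_L)/K$ for large $K$. Finally,
\[
\sum_{j\in H}(x'_j-x_j)\le-\Delta_H+CT\theta\le\frac CK\Delta_L.
\]
Since $B_n\ge cM$, this proves (\ref{claim}).
\end{proof}

\section{Numerical Results}\label{numerical}

We begin with the four-period experiment of \cite{source}. Three UCs have total capacities $10$, $15$, and $20$, each split over time in the proportions $25\%$, $40\%$, $25\%$, and $10\%$. There are five users with $\zeta_n=1$, and at the low end of the experiment their budgets are $2$, $10$, $15$, $20$, and $25$. Formula (\ref{closed}) gives a peak price of $2.494$, at which (\ref{interior}) assigns user 1 the demand $-0.214$. So the interior condition fails.

At $p^*$, user 1 buys nothing in the five slots with $G_j\le2.5$. In those slots $p^*_j\approx13.064/(G_j+4)$, and in the other seven $p^*_j\approx14.851/(G_j+5)$. The peak price is about $2.613$. By Theorem~\ref{main}, $p^*$ is an equilibrium if $E_n\le B_n/2.613$ for all $n$, and is the only one if $E_n<B_n/7.2$ for all $n$.

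The second example meets the peak-price threshold exactly. Let $K=2$, $T=1$, and $G=(9,4)$, with one user who has $\zeta_1=1$ and $B_1=17$. Then $p^*=(1,2)$, and the interior condition holds at $p^*$ for all $E_1\le13$. By Theorem~\ref{main}, $p^*$ is an equilibrium for $E_1\le8.5$. For $8.5<E_1\le9$ it is not: UC 1 can charge $17/E_1$, sell $E_1$ units, and raise its revenue from $9$ to $17$.

In the last example a need binds at equilibrium. Let $T=2$, and give each of $K$ UCs the capacities $(6,2)$. Take two users with $\zeta_n=1$, budgets $9K$ and $K$, and needs $43K/6$ and $0$. At $p^*$ each UC charges $(1,2)$, and the relaxed demand of user 1 totals only $7K$. The market clears when each UC charges $(10/9,5/3)$. The users then buy $(53/10,28/15)$ and $(7/10,2/15)$ from each UC, and user 1 has $\mu>0$. Since $\pi=54/43>5/4=\bar p$ for every $K$, Theorem~\ref{large} shows that these prices are an equilibrium for all large $K$.

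\section{Conclusions and Future Directions}\label{conclusion}

Two price levels govern the multi-period demand response game. If users can pay for their needs at the peak of $p^*$, then $p^*$ is an equilibrium. It is the only one when, in addition, each UC could cover the needs in proportion to budgets, with capacity to spare. If users can pay only a fixed margin above the average price, an equilibrium still exists when there are enough UCs with bounded, comparable capacities.

Several questions remain open. A factor $1+1/T$ separates the capacity condition of Theorem~\ref{main} from the example in Theorem~\ref{sharp}. For a given time-varying capacity profile, a threshold below the peak price may suffice. We have not optimized $K_0$ in Theorem~\ref{large}, nor described all equilibria in that setting. Generation costs would also require a new argument, since our proofs use the fact that the UCs' payoffs add up to $B$.

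\end{document}
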